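\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\ct}[1]{\stackrel{#1}{\frown}}
\newcommand{\rev}[1]{\overleftarrow{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}

\title{\bf A Commutator Proof of the Fourth-Moment Bounds for Sums of Two
Wigner Integrals of Opposite Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a variance-one sum of two Wigner integrals with mirror symmetric
kernels and orders of opposite parity. Chen and Li bounded its $W_2$ distance
to the semicircular law in terms of the fourth free cumulant and a remainder.
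We give a short proof of their theorem, with the same constants, by computing
one commutator on the Fock space. The proof uses no Malliavin calculus,
bi-integrals or pairings. It gives their square-root bound as soon as both
kernels are also cyclically symmetric. In a separate final section we show that
the remainder can be dropped, at the price of a larger constant depending only
on the two orders.
\end{abstract}

\section{Introduction}

Nualart and Peccati \cite{NP05} discovered that a normalized sequence in a fixed
Wiener chaos is asymptotically Gaussian exactly when its fourth moments tend to
$3$, and Nourdin and Peccati \cite{NP09} supplied rates. The free counterpart,
for Wigner integrals and the semicircular law, is due to Kemp, Nourdin, Peccati
and Speicher \cite{KNPS}. Its rates are expressed through the fourth free
cumulant, which equals $\kappa_4(F)=\tau(F^4)-2$ for a centered self-adjoint $F$
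of variance one. Bourguin and Campese \cite{BC} obtained a rate for fully
symmetric kernels of any order. C\'ebron \cite{Ceb} then proved
$W_2(F,S)\le n^{3/4}\kappa_4(F)^{1/4}$ for every self-adjoint $F$ of variance
one in the $n$-th Wigner chaos, $n\ge2$. Here and below, $S$ is a standard
semicircular variable and $W_2$ is the quadratic Wasserstein distance between
laws.

Basse-O'Connor, Kramer-Bang and Svendsen \cite{BKS} extended the classical
theorem to sums of two integrals whose orders have opposite parity. Kemp and
Miyagawa \cite{KM} proved the free version, and Chen and Li \cite{CL} made it
quantitative. The purpose of this note is to give a simpler proof of the
theorem of Chen and Li. The statement below is \cite[Theorem 1.1]{CL}, except
that part (ii) is proved there for fully symmetric kernels only. The three
notions of symmetry are recalled in Section \ref{sec:chaos}.

\begin{theorem}\label{main}
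Suppose that $q>r\ge1$ have opposite parity, that $f\in L^2(\R_+^q)$ and
$g\in L^2(\R_+^r)$ are mirror symmetric, and that $\|f\|_2^2+\|g\|_2^2=1$. Let
$F=I(f)+I(g)$ be the sum of their Wigner integrals. Set
\[
D_j(x,z)=\int_{\R_+^r}f(x,t,z)\overline{g(t)}\,dt
\qquad(0\le j\le q-r,\ x\in\R_+^j,\ z\in\R_+^{q-r-j}),
\]
\[
\mathcal R=\sum_{j=1}^{q-r-1}\|D_j\|_2^2,\qquad
C_{q,r}=2\sqrt{\max\{q\sqrt{q-1},\,r\sqrt r+2\}^2+q^2(r-1)}.
\]
\begin{enumerate}
\item[(i)] We have $W_2(F,S)^2\le C_{q,r}\,\kappa_4(F)^{1/2}+\mathcal R$, and
therefore $W_2(F,S)\le C_{q,r}^{1/2}\kappa_4(F)^{1/4}+\mathcal R^{1/2}$.
\item[(ii)] If in addition $f$ and $g$ are both cyclically symmetric, in
particular if they are fully symmetric, then
$W_2(F,S)\le\sqrt{2q}\,\kappa_4(F)^{1/2}$.
\end{enumerate}
\end{theorem}

The proof in \cite{CL} starts from C\'ebron's Stein kernel, which is built from
the free Malliavin derivative. It expands this kernel in Wigner bi-integrals and
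rewrites the norms and inner products of the terms as pairing integrals of four
kernels. We work instead with the operator $Ru=u\otimes(f+g)$ on the Fock space.
If $P$ is the projection onto the vacuum, a telescoping sum and the free WS
inequality give
\[
W_2(F,S)\le\|FR-RF-P\|_2
\]
in Hilbert--Schmidt norm. The commutator can be read off from the product
formula. Each of its blocks is a product of two matrices, and
$\|AB\|_2\le\|A\|_2\|B\|_{\op}$ does the estimating. Apart from the basic
properties of Wigner integrals, the only result quoted is the WS inequality,
which holds for arbitrary self-adjoint variables and is also quoted in
\cite{CL}.

Commutators of this kind go back to Voiculescu's dual systems \cite{Voi}.
Shlyakhtenko \cite{Shl} used Hilbert--Schmidt commutators with right creation
operators for deformed semicircular families, and the resulting operator appears
as a Stein kernel in Fathi and Nelson \cite{FN}. Our blocks correspond to the
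terms of C\'ebron's kernel, so the gain lies in how the kernel is obtained and
estimated. We keep two observations from \cite{CL}: at most two terms overlap,
and the terms that make up $\mathcal R$ overlap with no other. Lemma
\ref{cumulant} is a weak form of the computation in \cite[Lemma 3.1]{KM}. These
three facts are proved below.

The remainder need not tend to zero with $\kappa_4(F)$; see Example
\ref{example}. As a complement, we show that a second commutator removes it.

\begin{theorem}\label{noremainder}
Under the hypotheses of Theorem \ref{main}(i),
\[
W_2(F,S)\le\bigl(C_{q,r}^{1/2}+5q(q-r-1)\bigr)\,\kappa_4(F)^{1/4}.
\]
\end{theorem}

Section 2 fixes notation and contains two lemmas on commutators. Theorem
\ref{main} is proved in Section 3. Section 4 proves Theorem \ref{noremainder}
and is not needed for Theorem \ref{main}.

\section{Notation and Basic Facts on the Fock Space}

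\subsection{Wigner chaos}\label{sec:chaos}

Let $H=L^2(\R_+)$ and $\mathcal F=\bigoplus_{n\ge0}H^{\otimes n}$, where
$H^{\otimes0}=\mathbb C\Omega$. Elements of $H^{\otimes n}=L^2(\R_+^n)$ are
called kernels of degree $n$. Inner products are linear in the first argument,
and $P=\langle\cdot,\Omega\rangle\Omega$. We write $\|\cdot\|_2$ both for the
norm of a vector and for the Hilbert--Schmidt norm of an operator.

The letters $x,y,z,t$ denote strings of variables, and $\rev t$ is $t$ read
backwards. Put $w^*(t)=\overline{w(\rev t)}$. A kernel $w$ is \emph{mirror
symmetric} if $w^*=w$. It is \emph{cyclically symmetric} if it is invariant
under cyclic permutations of its variables, and \emph{fully symmetric} if it is
real and invariant under all permutations. Contractions are defined by
\[
(w\ct l v)(x,y)=\int_{\R_+^l}w(x,\rev t)\,v(t,y)\,dt,
\]
and are zero when $l$ exceeds the degree of $w$ or of $v$. Note that
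$(w\ct lv)^*=v^*\ct lw^*$.

We use the following standard facts \cite[Section 5]{BS}. The Wigner integral
$I(w)$ is a bounded operator on $\mathcal F$, and $I(w)^*=I(w^*)$. The state
$\tau(A)=\langle A\Omega,\Omega\rangle$ is a faithful normal trace on the von
Neumann algebra $\mathcal A$ generated by these operators. The product formula,
applied to $\Omega$, reads
\begin{equation}\label{product}
I(w)\Omega=w,\qquad I(w)v=\sum_{l\ge0}w\ct lv.
\end{equation}
The terms of this sum have different degrees, so they are orthogonal.

\subsection{Commutators and free Stein discrepancy}

The free WS inequality takes the following form for one variable.

\begin{proposition}[{\cite[Proposition 2.7]{Ceb}}]\label{WS}
Let $A=A^*\in\mathcal A$ have law $\mu$. Suppose that $K\in L^2(\mu\otimes\mu)$
is a free Stein kernel, meaning that for every polynomial $\varphi$
\[
\int x\varphi(x)\,d\mu(x)
=\iint\frac{\varphi(x)-\varphi(y)}{x-y}\,K(x,y)\,d\mu(x)\,d\mu(y).
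\]
Then $W_2(A,S)\le\|K-1\|_{L^2(\mu\otimes\mu)}$.
\end{proposition}

\begin{lemma}\label{stein}
Let $A=A^*\in\mathcal A$, and let $R$ be a bounded operator on $\mathcal F$ such
that $R\Omega=A\Omega$, $R^*\Omega=0$ and $[A,R]=AR-RA$ is Hilbert--Schmidt.
Then $W_2(A,S)\le\|[A,R]-P\|_2$.
\end{lemma}

\begin{proof}
Using only $R^*\Omega=0$, we have for every vector $\psi$ and every $k\ge0$
\begin{equation}\label{telescope}
\langle R\psi,A^k\Omega\rangle=\langle[A^k,R]\psi,\Omega\rangle
=\sum_{i=0}^{k-1}\langle[A,R]A^i\psi,A^{k-1-i}\Omega\rangle.
\end{equation}
Identify the closure of $\mathbb C[A]\Omega$ with $L^2(\mu)$. The compression of
$[A,R]$ to this subspace has an integral kernel $K\in L^2(\mu\otimes\mu)$, and
that of $P$ has kernel $1$. Hence $\|K-1\|_2\le\|[A,R]-P\|_2$. For
$\psi=\Omega$, equation \eqref{telescope} is the hypothesis of Proposition
\ref{WS} with $\varphi(x)=x^k$.
\end{proof}

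Let $w$ and $v$ be kernels of degrees $p\ge1$ and $n\ge1$, and let
$R_vu=u\otimes v$. This operator is bounded, $R_v\Omega=v$ and $R_v^*\Omega=0$.
For $1\le l\le n$ and $0\le a\le p-l$, define the \emph{block}
\[
T_{a,l}(w,v):H^{\otimes a}\longrightarrow H^{\otimes(p+n-a-2l)},\qquad
u\longmapsto(w\ct au)\ct lv,
\]
extended by zero to the other degrees. Let
$M_l(v):H^{\otimes l}\to H^{\otimes(n-l)}$ be $v$ viewed as a matrix, that is,
$M_l(v)u=\int u(t)v(t,\cdot)\,dt$.

\begin{lemma}\label{blocks}
We have $[I(w),R_v]=\sum_{a,l}T_{a,l}(w,v)$, and
\begin{align}
\|T_{a,l}(w,v)\|_2^2
&=\int\Bigl|\int_{\R_+^l}w(x,\rev t,z)\,v(t,y)\,dt\Bigr|^2dx\,dy\,dz
\qquad(z\in\R_+^a)\label{blocknorm}\\
&\le\|w\|_2^2\,\|M_l(v)\|_{\op}^2
\le\|w\|_2^2\,\|v^*\ct lv\|_2.\label{blockbound}
\end{align}
If $w$ is cyclically symmetric, then $\|T_{a,l}(w,v)\|_2=\|w\ct lv\|_2$.
\end{lemma}

\begin{proof}
Let $u$ have degree $a$. Then $w\ct k(u\otimes v)$ equals $(w\ct ku)\otimes v$
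if $k\le a$, and equals $(w\ct au)\ct{k-a}v$ if $k>a$. Summing over $k$ and
using \eqref{product} gives the commutator.

The block has integral kernel $\int w(x,\rev t,\rev z)v(t,y)\,dt$, with input
variable $z$, which gives \eqref{blocknorm}. For fixed $x$ and $z$, the inner
integral in \eqref{blocknorm} is $M_l(v)$ applied to a slice of $w$. This is the
first inequality. The second holds because $M_l(v)M_l(v)^*$ has kernel
$(y,y')\mapsto(v^*\ct lv)(\rev{y'},y)$, and the operator norm is at most the
Hilbert--Schmidt norm. For cyclically symmetric $w$, substitute
$w(x,\rev t,z)=w(z,x,\rev t)$ in \eqref{blocknorm}.
\end{proof}

\section{Proof of Theorem \ref{main}}

Write $X=I(f)$, $Y=I(g)$, $\kappa=\kappa_4(F)$, $m=q+r-2$ and
\[
\Delta=\sum_{l=1}^{q-1}\|f\ct lf\|_2^2+\sum_{l=1}^{r-1}\|g\ct lg\|_2^2.
\]
Thus $\Delta$ is a sum of $m$ squares. Mirror symmetry gives
$g\ct lf=(f\ct lg)^*$, $D_0=g\ct rf$ and $D_{q-r}=f\ct rg$. In particular
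$\|D_0\|_2=\|D_{q-r}\|_2$.

\begin{lemma}\label{cumulant}
We have $\kappa\ge\Delta$. If $f$ is cyclically symmetric, then
$\kappa\ge\Delta+2\sum_{l=1}^r\|f\ct lg\|_2^2$.
\end{lemma}

\begin{proof}
The parts of $F^2\Omega$ of even and of odd degree are $Xf+Yg$ and $Xg+Yf$. By
traciality, $\langle Xf,Yg\rangle=\tau(YX^2Y)=\|Xg\|_2^2$. Keeping only the top
degree of the odd part, we get
\[
\tau(F^4)\ge\|Xf\|_2^2+\|Yg\|_2^2+2\|Xg\|_2^2+\|f\otimes g+g\otimes f\|_2^2.
\]
Expand the first three terms by \eqref{product}. In the last one,
$\langle f\otimes g,g\otimes f\rangle=\langle D_0,D_{q-r}\rangle$ by Fubini's
theorem. The squared norms of the scalar terms and of the tensor products add up
to $2(\|f\|_2^2+\|g\|_2^2)^2=2$, so
\[
\kappa\ge\Delta+2\sum_{l=1}^r\|f\ct lg\|_2^2
+2\operatorname{Re}\langle D_0,D_{q-r}\rangle.
\]
The last term is at least $-2\|f\ct rg\|_2^2$. It is nonnegative if $f$ is
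cyclically symmetric, since then $D_0=D_{q-r}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $R=R_f+R_g$ and $E=[F,R]-P$. By Lemma \ref{blocks}, $[F,R]$ is the sum of
the blocks $T_{a,l}(w,v)$ with $w,v\in\{f,g\}$. Two of them are
$T_{0,q}(f,f)=\|f\|_2^2P$ and $T_{0,r}(g,g)=\|g\|_2^2P$, so $E$ is the sum of
the others. By Lemma \ref{stein}, $W_2(F,S)\le\|E\|_2$.

Two blocks are orthogonal unless they have the same input degree and the same
output degree. For fixed $w$, these degrees determine $a$, then $v$ by parity,
and then $l$. So the blocks with the same $w$ are pairwise orthogonal. As there
are two choices of $w$, any set of blocks satisfies
\begin{equation}\label{overlap}
\Bigl\|\sum T\Bigr\|_2^2\le2\sum\|T\|_2^2.
\end{equation}

\emph{Proof of (ii).} Here $\|T_{a,l}(w,v)\|_2=\|w\ct lv\|_2$, and $a$ takes at
most $q$ values. By \eqref{overlap} and Lemma \ref{cumulant},
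\[
\|E\|_2^2\le2q\Bigl(\Delta+2\sum_{l=1}^r\|f\ct lg\|_2^2\Bigr)\le2q\kappa.
\]

\emph{Proof of (i).} First consider the blocks with $l<\deg v$. The index $a$
takes at most $\deg w$ values. By \eqref{blockbound}, the Cauchy--Schwarz
inequality and $\Delta\le\kappa$, their squared norms sum to at most
\[
\bigl(q\|f\|_2^2+r\|g\|_2^2\bigr)
\sum_{v\in\{f,g\}}\ \sum_{1\le l<\deg v}\|v\ct lv\|_2
\le\bigl(q\|f\|_2^2+r\|g\|_2^2\bigr)\sqrt{m\kappa}.
\]
The remaining blocks of $E$ are $B_j=T_{q-r-j,r}(f,g)$ for $0\le j\le q-r$, and
$\|B_j\|_2=\|D_j\|_2$ by \eqref{blocknorm}. At the two endpoints,
\eqref{blockbound} gives
\[
\|D_{q-r}\|_2^2=\|D_0\|_2^2=\|T_{0,r}(g,f)\|_2^2
\le\|g\|_2^2\,\|f\ct rf\|_2\le\|g\|_2^2\sqrt\kappa.
\]
The input and output degrees of $B_j$ add up to $q-r$. Those of $T_{a,l}(g,v)$
add up to $r+\deg v-2l$. This equals $q-r$ only if $v=f$ and $l=r$, which forces
$a=0$. Hence each $B_j$ with $j<q-r$ is orthogonal to all other blocks, and
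\eqref{overlap} is needed only for the rest. We obtain
\begin{equation}\label{final}
\|E\|_2^2\le
\Bigl(2q\sqrt m\,\|f\|_2^2+(2r\sqrt m+3)\|g\|_2^2\Bigr)\sqrt\kappa+\mathcal R.
\end{equation}
It remains to see that both coefficients are at most $C_{q,r}$. By definition
$C_{q,r}\ge2q\sqrt m$. If $m\ge3$, then $2r\sqrt m+3\le2q\sqrt m$. Otherwise
$(q,r)=(2,1)$, and $2r\sqrt m+3=5<6=C_{2,1}$.
\end{proof}

\begin{remark}
If $f$ alone is cyclically symmetric, all the $D_j$ have the same norm. Then
\eqref{final} holds without $\mathcal R$ and with $q-r+2$ in place of $3$. Since
$q-r+2\le2(q-r)\sqrt m$ for $m\ge3$, the same comparison gives
$W_2(F,S)^2\le C_{q,r}\sqrt\kappa$. This implies the $W_2$ bound of
\cite[Corollary 1.2]{CL}.
\end{remark}

\section{Removing the Remainder under Mirror Symmetry}

We now prove Theorem \ref{noremainder}. The argument follows the interpolation
behind the WS inequality \cite{LNP,Ceb}, and integrates the blocks $B_j$ by
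parts once more, in the spirit of higher-order Stein kernels \cite{Fat}.

Embed $\mathcal F$ in the Fock space $\mathcal F'$ over $L^2(\R)$. Section 2
applies there as well, the law of $F$ is unchanged, and $E$ is extended by zero.
Let $s=1_{[-1,0]}$ and $S=I(s)$. For $0\le\theta\le\pi/2$ put
\[
F_\theta=\cos\theta\,F+\sin\theta\,S,\qquad
\eta_\theta=\frac{d}{d\theta}F_\theta\Omega=\cos\theta\,s-\sin\theta\,(f+g).
\]
Let $\mu_\theta$ be the law of $F_\theta$, and let $\Pi_\theta$ be the
projection onto the closure of $\mathbb C[F_\theta]\Omega$, which we identify
with $L^2(\mu_\theta)$. By traciality, the real function
$b_\theta=\Pi_\theta\eta_\theta$ satisfies
$\frac d{d\theta}\int\varphi\,d\mu_\theta=\int\varphi'b_\theta\,d\mu_\theta$ for
all polynomials $\varphi$. The supports are uniformly bounded, so
$(\mu_\theta)$ solves the continuity equation with velocity $b_\theta$. For a
weakly continuous solution with $\|b_\theta\|_{L^2(\mu_\theta)}$ integrable, the
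curve is absolutely continuous in $W_2$ with speed at most
$\|b_\theta\|_{L^2(\mu_\theta)}$ \cite[Theorem 8.3.1]{AGS}. Thus
\begin{equation}\label{speed}
W_2(F,S)\le\int_0^{\pi/2}\|\Pi_\theta\eta_\theta\|_2\,d\theta.
\end{equation}

For kernels $\psi\in\mathcal F'$ and $u\in\mathcal F$, set
$J(\langle\cdot,u\rangle\psi)=\psi\otimes s\otimes u^*$. Since $s\perp H$, this
extends to a linear isometry $J$ from the Hilbert--Schmidt operators that vanish
on $\mathcal F^\perp$ into $\mathcal F'$.

\begin{lemma}\label{parts}
If $\eta\in\mathcal F'$ is a finite sum of kernels of positive degree and
$R_\eta u=u\otimes\eta$, then
$\sin\theta\,\Pi_\theta\eta=\Pi_\theta J([F_\theta,R_\eta])$.
\end{lemma}

\begin{proof}
By Lemma \ref{blocks}, $[F_\theta,R_\eta]$ is Hilbert--Schmidt and vanishes on
$\mathcal F^\perp$. For a kernel $u\in\mathcal F$, the same lemma gives
$[F_\theta,R_{s\otimes u^*}]=\sin\theta\,\langle\cdot,\Omega\rangle u^*$. Insert
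this in \eqref{telescope}, and use
$\langle u^*,F_\theta^i\Omega\rangle=\langle F_\theta^i\Omega,u\rangle$. For
$T=\langle\cdot,u\rangle\psi$ we get
\[
\langle J(T),F_\theta^k\Omega\rangle
=\sin\theta\sum_{i=0}^{k-1}
\langle TF_\theta^i\Omega,F_\theta^{k-1-i}\Omega\rangle.
\]
By linearity and continuity this also holds for $T=[F_\theta,R_\eta]$. The right
side is then $\sin\theta\,\langle\eta,F_\theta^k\Omega\rangle$, again by
\eqref{telescope}.
\end{proof}

We have $[F,R_s]=[S,R]=0$ and $[S,R_s]=P$, so
$[F_\theta,R_{\eta_\theta}]=-\sin\theta\cos\theta\,E$. Lemma \ref{parts} yields
\begin{equation}\label{velocity}
\Pi_\theta\eta_\theta=-\cos\theta\,\Pi_\theta J(E)\qquad(0<\theta\le\pi/2).
\end{equation}
Together with \eqref{speed}, this proves $W_2(F,S)\le\|E\|_2$ again, now without
Proposition \ref{WS}. To do better we exploit the projection $\Pi_\theta$, after
truncating $f$.

\begin{lemma}\label{truncate}
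For each $\lambda>0$ there is $f_\lambda\in H^{\otimes q}$ such that
$\|f-f_\lambda\|_2\le q\sqrt\kappa/\lambda$ and
$\|M_l(f_\lambda)\|_{\op}\le\lambda$ for $1\le l<q$.
\end{lemma}

\begin{proof}
The singular values of $M_l(f)$ satisfy
$\sum_i\sigma_i^4=\|f\ct lf\|_2^2\le\kappa$. For $l=1,\dots,q-1$ in turn, take
the singular value decomposition of $M_l$ of the current kernel and delete the
terms with $\sigma_i>\lambda$. This deletion can be performed by an orthogonal
projection in the first $l$ variables, and equally by one in the last $q-l$
variables. So it multiplies every $M_{l'}$ by a projection on one side, and
increases none of its singular values. Consequently the bounds already achieved
persist, and each step moves the kernel by
$(\sum_{\sigma_i>\lambda}\sigma_i^2)^{1/2}\le\sqrt\kappa/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{noremainder}]
Fix $1\le j<q-r$. For $w\in H^{\otimes q}$, $x\in\R^j$ and $t_0\in\R$, put
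\[
(Lw)(x,t_0,z)=s(t_0)\int w(x,t,z)\overline{g(t)}\,dt.
\]
Then $J(B_j)=Lf$. The map $L$ has norm at most one and does not act on the first
$j$ variables. Hence $Z=Lf_\lambda$ satisfies
$\|J(B_j)-Z\|_2\le q\sqrt\kappa/\lambda$, and $\|M_l(Z)\|_{\op}\le\lambda$ for
$1\le l\le j$.

Since $j\ge1$ and $s\perp H$, we have $[S,R_Z]=0$. For $w\in\{f,g\}$, the block
$T_{a,l}(w,Z)$ vanishes when $l>j$, because it then pairs $s$ with a variable of
$w$. So $[I(w),R_Z]$ is a sum of at most $q^2$ orthogonal blocks, each of norm
at most $\lambda\|w\|_2$ by \eqref{blockbound}. It follows that
$\|[F_\theta,R_Z]\|_2\le\sqrt2\,q\lambda$. Applying Lemma \ref{parts} to $Z$ and
optimizing in $\lambda$, we find
\[
\|\Pi_\theta J(B_j)\|_2
\le\inf_{\lambda>0}
\Bigl(\frac{q\sqrt\kappa}{\lambda}+\frac{\sqrt2\,q\lambda}{\sin\theta}\Bigr)
\le\frac{5q\,\kappa^{1/4}}{2\sqrt{\sin\theta}}.
\]
By Section 3, the operator $E-\sum_{j=1}^{q-r-1}B_j$ has squared norm
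$\|E\|_2^2-\mathcal R\le C_{q,r}\sqrt\kappa$. Now \eqref{speed} and
\eqref{velocity} give
\[
W_2(F,S)\le\kappa^{1/4}\int_0^{\pi/2}
\Bigl(C_{q,r}^{1/2}+\frac{5q(q-r-1)}{2\sqrt{\sin\theta}}\Bigr)\cos\theta\,d\theta,
\]
and the integral equals $C_{q,r}^{1/2}+5q(q-r-1)$.
\end{proof}

We close with a sequence for which Theorem \ref{noremainder} gives a rate of
convergence and Theorem \ref{main} does not.

\begin{example}\label{example}
Let $e_0,e_1,\dots$ be real and orthonormal in $H$. Take $q=4$, $r=1$,
$g=e_0/\sqrt2$ and
\[
f=\frac1{2\sqrt N}\sum_{i=1}^N
\bigl(e_i\otimes e_0\otimes e_i\otimes e_i
+e_i\otimes e_i\otimes e_0\otimes e_i\bigr).
\]
Here $f\ct1g=0$, so nothing is discarded in the proof of Lemma \ref{cumulant},
and $\kappa=\Delta=O(1/N)$. On the other hand,
$D_1=D_2=(8N)^{-1/2}\sum_{i=1}^Ne_i^{\otimes3}$, so $\mathcal R=1/4$ for every
$N$.
\end{example}

\end{document}
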